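# Distributed Inference with One-Bit Broadcasts over Arbitrarily Intermittent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private signals can identify an unknown state even when their links appear arbitrarily rarely, provided they exchange real numbers. They can also do so with one bit per hypothesis, provided the links are permanent. We ask how short the messages can be when the links are arbitrarily intermittent and an agent does not know who hears it. We show that a single bit per broadcast suffices on every sequence of undirected graphs whose recurring edges connect the network. The rule uses no identifiers and no bound on the network size, and it handles countably many hypotheses. Its analysis rests on a recurrence theorem for random chip-firing on time-varying graphs. If the graph may react to the messages, the answer changes. For $m$ hypotheses, under the connectivity condition known to suffice for real-valued messages, an alphabet of exactly $m$ symbols is necessary and sufficient. If the graph reacts with a delay of one step, $\log_2\log_2 m+o(1)$ bits suffice.

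## I. Introduction

A mobile sensor often transmits without knowing who is in range. Its packets are short, and two groups of sensors may be out of contact for periods that nobody can bound in advance. We study distributed inference under these conditions. Each agent observes signals governed by an unknown state and may be unable to identify that state alone, yet every agent must eventually learn it.

Mitra, Richards, Bagchi and Sundaram [1] proved two results that bear on this setting. By their Theorem 2, a min-rule with real-valued messages learns the state on time-varying graphs, with no condition on how often links appear. By their Theorem 3, one bit per hypothesis is enough on a fixed graph. They conjectured that this many bits are necessary, and they combined sparsity with quantization for periodic communication on a fixed graph.

The mechanisms behind the two theorems conflict. The first uses unbounded precision to let persistent evidence outweigh an early mistake. The second recovers that precision by encoding each message relative to the previous one, so a listener must hear the whole stream. Spreading a long message over several steps does not help, because a link may appear only at steps that carry the wrong part of it. This leads to our question. *How many bits must a broadcast contain if the links are arbitrarily intermittent?*

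### A. Contributions

The answer depends on what the graph is allowed to respond to. The table gives alphabet sizes for $m$ hypotheses. Its terms are defined in Section II; "rooted" is the condition of [1, Theorem 2].

| The graph may depend on | Connectivity | Sufficient | Necessary |
|---|---|---|---|
| nothing | connected | $2$ | $2$ |
| the past | rooted | $(1+o(1))\log_2 m$ | open |
| the past and current messages | connected | $m$ | $(m+1)/2$ |
| the past and current messages | rooted | $m$ | $m$ |

Our main contribution is the first row (Theorem 1): one bit in total, rather than one per hypothesis, is enough. A second bit adds exponentially fast learning whenever the graphs happen to be uniformly connected (Corollary 1).

Our second contribution is the last two rows (Theorems 2 and 3). The upper bound is attained by a deterministic rule. The lower bounds allow randomization, a common clock and unlimited memory. Finally, Theorem 4 gives the second row.

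### B. Related Work

On fixed graphs, Sundaram and Mitra [2] obtain finite-time learning with $m$-bit messages. Toghani and Uribe [3] allow arbitrary compression, using error feedback in which neighbors track each other's transmissions. Log-linear rules tolerate uniformly connected time-varying graphs but send real numbers [4]. Agreement without bounds on disconnection times is known for real-valued averaging [5] and for stabilizing consensus on fixed inputs [6]. In inference, by contrast, an agent's early conclusions may be wrong, and must be retracted after they have spread.

The closest one-bit results come from distributed computing. Amir et al. [7] obtain general computation in the limit with one-bit messages and unbounded memory, when interacting pairs are drawn uniformly at random. Blanc, Di Luna and Viglietta [8], and subsequently [9], compute with one-bit broadcasts in anonymous networks that are connected in every round. We assume neither a distribution on contacts nor a bound on the gaps between them. We know of no earlier learning rule with a fixed alphabet in this generality.

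Several ingredients are borrowed. Trying hypotheses in a fixed order is identification by enumeration [10], and conveying levels through counters appears in [7]. Chip-firing is due to Björner, Lovász and Shor [11]. Our factorization of graph sequences is in the spirit of Simon [12]. Redrawing upon conflict appears in decentralized constraint satisfaction [13]. The lower bounds combine edge crossing, as used in [14], with an argument modeled on locking sequences [15].

## II. Model and Problem Formulation

**Observation Model:** There are $n\ge2$ agents, forming a set $\mathcal V$, and a set $\Theta$ of $m\ge 2$ hypotheses. Unless stated otherwise, $\Theta$ may be countably infinite. At each step $t\ge1$, agent $i$ observes a signal $s_{i,t}$ from a finite set, with law $l_i(\cdot|\theta^\star)$, where $\theta^\star$ is the true state. Signals are independent across time and agents, and all likelihoods are positive. The agent also draws an independent private random seed at each step. Let $\mathcal F_t$ be the $\sigma$-algebra generated by all signals and seeds through step $t$.

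The *source set* $\mathcal S(\theta,\theta')$ consists of the agents with $l_i(\cdot|\theta)\ne l_i(\cdot|\theta')$.

**Assumption 1 (Global Identifiability).** $\mathcal S(\theta,\theta')\neq\emptyset$ whenever $\theta\ne\theta'$.

**Network Model:** A *schedule* is a sequence of simple undirected graphs $\mathcal G(t)$ on $\mathcal V$, with neighbor sets $\mathcal N_i(t)$. Let $\mathcal G_\infty$ consist of the edges that appear infinitely often. The schedule is *connected* if $\mathcal G_\infty$ is connected. It is *rooted* if every component of $\mathcal G_\infty$ meets every source set. By Assumption 1, connected schedules are rooted.

We call a schedule *exogenous* if it is deterministic, *predictable* if $\mathcal G(t)$ is $\mathcal F_{t-1}$-measurable, and *reactive* if $\mathcal G(t)$ is $\mathcal F_t$-measurable. Agents that move according to their beliefs generate predictable schedules. An adversary that reads messages before choosing the links generates a reactive one.

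**Communication Model:** In a *$k$-symbol rule*, agent $i$ first sees its signal and seed, and then broadcasts a symbol $a_{i,t}$ from an alphabet of size $k$. It receives the multiset $\{a_{j,t}:j\in\mathcal N_i(t)\}$ and forms a belief $\mu_{i,t}$ on $\Theta$. Symbols and beliefs are measurable functions of the agent's own history. Silence, if used, counts as a symbol.

An agent is told nothing else about its neighbors, so any header or handshake must fit in the alphabet. A rule is *local* if each agent's program is determined by its own likelihoods. All our algorithms are local.

**Definition 1 (Success).** Agent $i$ *learns* if $\mu_{i,t}(\theta^\star)\to1$. A rule *succeeds* on the connected (respectively, rooted) schedules of a given type if the following event has probability zero for every observation model, true state and schedule of that type: the schedule is connected (respectively, rooted), and some agent does not learn.

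## III. A One-Bit Learning Rule Based on Chip-Firing

• **Belief-Update Strategy:** Each agent holds a *candidate* hypothesis and puts all its belief on it. Let $\hat l_{i,t}$ be the empirical law of agent $i$'s first $t$ signals. The agent *rejects* $\theta$ at step $t$ if
$$\|\hat l_{i,t}-l_i(\cdot|\theta)\|_\infty>t^{-1/3}.$$
Fix a sequence $h(1),h(2),\dots$ that lists every hypothesis infinitely often. Agent $i$ keeps a nondecreasing *level* $\lambda_i$, and its candidate is $h(\lambda_i)$.

• **Communication Strategy:** Agent $i$ also keeps an integer balance $x_i$ of *chips*. Broadcasting $1$, which we call *firing*, gives one chip to each current neighbor. An agent learns its degree only afterwards, so its balance may become negative.

> **Algorithm 1 (Chip-Firing Rule).** Initialize $\lambda_i=x_i=1$. At each step $t$:
>
> 1. If $x_i\ge1$, broadcast a fair random bit $a_{i,t}$. Otherwise broadcast $a_{i,t}=0$.
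> 2. Set $x_i\leftarrow x_i+\sum_{j\in\mathcal N_i(t)}(a_{j,t}-a_{i,t})$.
> 3. If $x_i\ge(\lambda_i+1)!$ or agent $i$ rejects $h(\lambda_i)$, set $\lambda_i\leftarrow\lambda_i+1$ and then $x_i\leftarrow x_i+\lambda_i!$.

• **Intuition:** Line 2 conserves chips, because every edge is undirected. A large balance therefore certifies that many chips have been created, regardless of who delivered them or when. For large $L$, agents at levels up to $L$ cannot create $(L+1)!$ chips between them, so no false certificate arises. Conversely, one agent above level $L$ creates enough chips to certify its presence. It remains to show that every other agent eventually holds them all.

## IV. Theoretical Guarantees for Algorithm 1

The results of this section are proved in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds. On every connected exogenous schedule, Algorithm 1 almost surely reaches a time after which $\mu_{i,t}(\theta^\star)=1$ for all $i\in\mathcal V$.*

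Two symbols are necessary. With only one, the history of an uninformative agent has the same law under every hypothesis.

No convergence rate is possible when the gaps between contacts are arbitrary, and Algorithm 1 can be very slow even on a fixed graph. One more bit removes the latter defect. Call a schedule *$B$-connected* if the union of any $B$ consecutive graphs is connected.

**Corollary 1.** *Let $m<\infty$. There is a local rule with two-bit broadcasts that has the guarantee of Theorem 1 and, on every $B$-connected schedule, satisfies*
$$\mathbb P\big(\mu_{i,t}(\theta^\star)\ne1\text{ for some }i\big)\le nm\,\rho^{t/4}\qquad\text{for all }t\ge4mnB.$$
*Here $\rho<1$ is the maximum of $\sum_s\sqrt{l_i(s|\theta^\star)l_i(s|\theta)}$ over $\theta\neq\theta^\star$ and $i\in\mathcal S(\theta^\star,\theta)$. The rule uses neither $n$ nor $B$.*

• **The main difficulty:** We must show that each agent eventually collects all the chips. Prescribing the coins step by step does not work, because the probability of doing so vanishes as the gaps grow. Nor is the process reversible: the balances $(1,-1)$ on an isolated edge become $(0,0)$ and never return. Convergence theorems that need symmetric transition patterns, such as that of [5], therefore do not apply to this Markov chain. Lemma 2 bounds the probability of collection from below, independently of the lengths of the gaps.

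• **On one bit per hypothesis:** On a fixed graph, the conjecture of [1] can be sidestepped by letting the hypotheses take turns. Theorem 1 shows that no per-hypothesis cost arises even on schedules that defeat such time-sharing.

## V. Learning Rules for Graphs that Respond to the Agents

The proof of [1, Theorem 2] works path by path, so it also covers reactive schedules. To match it, we let agents announce their candidates and become more reluctant to yield as their levels rise.

> **Algorithm 2 (Patience Rule).** Initialize $\lambda_i=1$ and $c_i=0$. At each step:
>
> 1. Broadcast $h(\lambda_i)$.
> 2. If some received symbol differs from $h(\lambda_i)$, record one *conflict*: $c_i\leftarrow c_i+1$.
> 3. If $c_i=\lambda_i!$ or agent $i$ rejects $h(\lambda_i)$, set $\lambda_i\leftarrow\lambda_i+1$ and $c_i\leftarrow0$.

For predictable schedules, a random fingerprint of the candidate is enough. Suppose $\binom{k}{\lfloor k/2\rfloor}\ge m$, and assign to the hypotheses distinct sets $W_\theta\subset\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$.

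> **Algorithm 3 (Fingerprint Rule).** Start with any candidate. At each step, with current candidate $\theta$:
>
> 1. Broadcast a uniformly random element of $W_\theta$.
> 2. If some received symbol lies outside $W_\theta$, or the agent rejects $\theta$, redraw the candidate uniformly from $\Theta$.

## VI. Theoretical Guarantees and Lower Bounds

Theorems 2 and 4 are proved in Appendix B, and Theorem 3 in Appendix C.

**Theorem 2.** *Let $m<\infty$. Algorithm 2 uses $m$ symbols and succeeds on rooted reactive schedules. In fact, there is a set of signal paths of probability one on which all agents learn under every rooted schedule.*

**Theorem 3.** *Let $k\ge1$.*

*(i) If $m\ge2k$, no local $k$-symbol rule succeeds on connected reactive schedules.*

*(ii) If $m>k$, no $k$-symbol rule succeeds on rooted reactive schedules. This holds for a fixed observation model with $n=(k+1)(k+2)+2$, even if every agent knows $n$, its own index and all likelihoods.*

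**Theorem 4.** *If $m\le\binom{k}{\lfloor k/2\rfloor}$, Algorithm 3 succeeds on rooted predictable schedules. The smallest such $k$ satisfies $\log_2k=\log_2\log_2m+o(1)$.*

• **The order of the quantifiers:** The guarantee "for every connected schedule, almost surely" costs one bit. The guarantee "almost surely, for every connected schedule" implies success on connected reactive schedules. For local rules, it therefore costs between $\log_2m-1$ and $\log_2m$ bits. For infinite $\Theta$, the first still costs one bit, while no finite alphabet achieves the second.

• **The precision that the min-rule needs:** On undirected graphs, the real-valued belief vectors of [1, Theorem 2] can be replaced by the name of a single hypothesis. By Theorem 3(ii), no smaller alphabet preserves the pathwise guarantee.

## VII. Conclusion

Arbitrarily sparse contacts and coarse quantization are compatible. One bit suffices when the schedule is exogenous and connected, and exactly $m$ symbols are required when it is reactive and rooted. We have not determined whether Theorem 4 is optimal, or whether one bit suffices for exogenous schedules that are only rooted. Our algorithms also rely on undirected links and unbounded counters, and Algorithm 1 requires each agent to count the zeros and ones it hears. Removing these requirements remains open.

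## Appendix A: Proofs Pertaining to Section IV

**Lemma 1.** *Almost every signal path is* typical, *meaning that:*

- *there is a time $T_0$ after which no agent rejects $\theta^\star$;*
- *for each $\theta\neq\theta^\star$, every agent in $\mathcal S(\theta^\star,\theta)$ rejects $\theta$ at all large times.*

*Consider a typical path and a rooted schedule. Suppose the candidates are eventually constant, equal across every edge of $\mathcal G_\infty$, and no longer rejected by their holders. Then they all equal $\theta^\star$.*

*Proof.* By Hoeffding's inequality, an agent rejects $\theta^\star$ at step $t$ with probability $O(e^{-2t^{1/3}})$, which is summable. The Borel–Cantelli lemma gives $T_0$. Hence $\hat l_{i,t}\to l_i(\cdot|\theta^\star)$, which gives the second property. Finally, a component of $\mathcal G_\infty$ with common candidate $\theta\ne\theta^\star$ contains an agent of $\mathcal S(\theta^\star,\theta)$, which would keep rejecting its candidate. ∎

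We next study the *chip process*, given by lines 1 and 2 of Algorithm 1 alone. Call an agent *positive* if its balance is at least $1$. Only positive agents lose chips, and they lose at most $n-1$ in a step. Thus, for any fixed total $Z\ge1$, the process preserves the finite set
$$\mathcal X=\Big\{x\in\mathbb Z^n:\ \sum_jx_j=Z,\ \ x_j>-n\ \text{for all }j\Big\}.$$

A *word* is a finite sequence of graphs on $\mathcal V$, and its *footprint* is their union. During a word, each component of the footprint conserves its chips, and a component with no positive agent does not change.

A *set of roots* for a graph contains exactly one vertex of each component, including each isolated vertex. A state $x$ is *gathered at* $R$ if $x_j\le0$ for all $j\notin R$.

**Lemma 2 (Gathering).** *Fix $n$ and $Z$. For each $e\ge0$ there are $K_e\in\mathbb N_+$ and $\delta_e>0$ with the following property. Suppose a word has a footprint $H$ with $e$ edges, and splits into $K_e$ consecutive subwords that each have footprint $H$. Then, for every initial state in $\mathcal X$ and every set of roots $R$ for $H$, the final state is gathered at $R$ with probability at least $\delta_e$.*

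*Proof.* Call a word as in the statement an *$e$-mixer*. We use induction on $e$, starting from $K_0=\delta_0=1$. Let $e\ge1$, and set
$$Q=n^n\max_{x\in\mathcal X}\|x\|_1,\qquad J=(n+1)(2Q+1),\qquad K_e=J^{e+1}.$$

**Step 1: A factorization of bounded length.** By a *factor* we mean a single graph or an $f$-mixer with $f<e$. We claim that for each $f<e$ there is a number $M_f$ such that every word whose footprint has at most $f$ edges is a concatenation of at most $M_f$ factors.

Take $M_0=1$. Given a word whose footprint has exactly $f\ge1$ edges, repeatedly cut off the shortest suffix having that footprint, and call these suffixes *pieces*. Each piece is one graph followed by a possibly empty word with a smaller footprint. The prefix left at the end also has a smaller footprint. If there are at least $K_f$ pieces, the whole word is an $f$-mixer. Otherwise it has at most $M_f:=K_f(M_{f-1}+1)$ factors. This proves the claim.

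Now cut the given $e$-mixer in the same way. Since each cut removes as little as possible, we obtain at least $K_e$ pieces. The initial state is arbitrary, so we may discard everything before the last $K_e$ pieces. What remains has at most $M:=K_e(M_{e-1}+1)$ factors. This factorization does not depend on the coins.

At each factor we will prescribe an outcome, which may depend on the preceding history:

- At a single graph, we prescribe that nobody fires, or that one specified positive agent fires alone.
- At a mixer, we prescribe that the state ends gathered at a specified set of roots for that mixer's footprint.

Each prescription is met with conditional probability at least $\delta:=\min\{2^{-n},\delta_0,\dots,\delta_{e-1}\}$. It thus suffices to find prescriptions that force the final state to be gathered at $R$. We can then take $\delta_e=\delta^M$.

Once the state is gathered at $R$, it can be kept so. Let nobody fire at single graphs, and at each mixer choose roots that include $R$. This is possible because the mixer's footprint is a subgraph of $H$. Its components that miss $R$ have no positive agent and do not change. So we need only gather at $R$ once.

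**Step 2: A homogeneous window.** For a run $I$ of consecutive pieces, let $F(I)$ be the union of the footprints of its mixer factors. Split the $J^{e+1}$ pieces into $J$ runs with equally many pieces. If one of these runs has a strictly smaller $F$ than the whole, pass to it and repeat. There can be at most $e$ such passages.

We end with $J$ consecutive nonempty runs, called *rounds*, that all have the same graph $F$. Call the components of $F$ *cells*.

Contract the cells in $H$. The *depth* of a cell is its distance, in the contracted graph, from the cell containing the root of its component. Give each cell a *gate* as follows. At depth $0$, the gate is the root. At depth $d\ge1$, choose an edge of $H$ to a cell of depth $d-1$, call it the *exit edge*, and let the gate be its endpoint in the cell.

Exit edges are not in $F$, and every piece has footprint $H$. Hence, in every round, each exit edge occurs in some single-graph factor.

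**Step 3: Gathering within cells.** Order each cell so that its gate comes first and every other vertex has an earlier neighbor in $F$. The *default* prescription is that nobody fires at single graphs, and that each mixer gathers at the earliest vertex of each of its components. Within the window, each such component lies in one cell.

Under the default, cell totals do not change, and a cell without positive agents stays that way. The last positive vertex of a cell never moves later in the order. Indeed, a newly positive vertex must be the earliest in a component that already contained a positive vertex.

Suppose the last positive vertex $u$ at the start of a round is not the gate. Some mixer in that round contains an edge from $u$ to an earlier vertex. After this mixer, neither $u$ nor any later vertex is positive. Therefore, after $n$ default rounds only gates can be positive, and the default preserves this property.

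**Step 4: Moving chips between cells.** Divide the window into $2Q+1$ phases of $n+1$ rounds. Use the default in the first $n$ rounds of each phase. In the last round, use the default with one exception: at the first single-graph factor that contains the exit edge of a currently positive gate, one such gate fires alone.

Suppose the exception does not occur in some phase. Then each cell of depth at least $1$ had no positive agent when its exit edge appeared in the last round, and it still has none at the end of the phase. The state is therefore gathered at $R$.

To bound the number of exceptions, let $d(j)<n$ be the depth of the cell containing $j$, and define
$$\Phi(x)=\sum_j n^{\,n-d(j)}x_j .$$
Then $|\Phi|\le Q$, and the default leaves $\Phi$ unchanged. When a gate of depth $d\geq1$ fires, the chip crossing its exit edge raises $\Phi$ by $(n-1)n^{n-d}$. Each of the at most $n-2$ other chips lowers $\Phi$ by at most $n^{n-d}$. So every exception raises $\Phi$ by at least $1$, and there are at most $2Q$ exceptions. Some phase has none, which completes the induction. ∎

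*Proof (Theorem 1).* At the end of every step of Algorithm 1,
$$x_i>-n\ \text{ for all }i,\qquad \sum_ix_i=\sum_i\sum_{\lambda=1}^{\lambda_i}\lambda!\,.\tag{1}$$

We first show that the levels are bounded on a typical path. Choose $L\ge3n$ with $h(L)=\theta^\star$, larger than every level at time $T_0$. As long as all levels are at most $L$, the total in (1) is at most $2n\,L!$. Every balance tested in line 3 is then at most
$$2n\,L!+n^2\le3n\,L!<(L+1)!\,.$$
Nobody rejects $h(L)$ after $T_0$. So no agent can be the first to leave level $L$, and the levels are eventually constant.

We next show that the final levels agree. For a deterministic time $T$, let $(y^T_t)_{t\ge T}$ be the chip process started from the balances at time $T$ and driven by the same coins as the algorithm. Condition on $\mathcal F_T$, which fixes the total $Z$.

Let $e$ be the number of edges of $\mathcal G_\infty$. After a finite prefix, the schedule splits deterministically into infinitely many $e$-mixers with footprint $\mathcal G_\infty$. Since this graph is connected, Lemma 2 applies with $R=\{v\}$ for any agent $v$. At the end of each mixer, the state is gathered at $v$ with conditional probability at least $\delta_e$. Hence, almost surely, for every $T$ and every $v$, there is a $t>T$ at which $y^T_t$ gives $v$ at least $Z$ chips.

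On such a path, take $T$ after the last change of level. The balances then coincide with $y^T$. If some agent $v$ had a lower level than another agent, (1) would give $Z\ge(\lambda_v+1)!$. Agent $v$ would then advance, a contradiction. So all final levels agree. No agent rejects its candidate after $T$, since that would raise its level. Lemma 1 completes the proof. ∎

*Proof (Corollary 1).* The first bit runs Algorithm 1. The second runs a serialized form of the elimination scheme of [2].

Epoch $r\ge0$ consists of the steps in $(m2^r,m2^{r+1}]$ and has one slot of length $2^r$ for each hypothesis. In the slot of $\theta$, an agent sends $1$ if $\theta$ does not maximize the likelihood of its first $m2^r$ signals, or if it has heard a $1$ earlier in the slot. Otherwise it sends $0$. It marks $\theta$ if it sends or hears a $1$ in the slot.

If an agent leaves exactly one hypothesis unmarked in epoch $r$, it puts all its belief on that hypothesis throughout epoch $r+1$. At all other times it uses the belief from Algorithm 1.

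Almost surely, $\theta^\star$ eventually maximizes every agent's likelihood and is never marked again. Thus the guarantee of Theorem 1 is preserved.

Now let the schedule be $B$-connected, and let $t\ge4mnB$ lie in epoch $r+1$. Then $2^r\ge nB$, so a $1$ present at the start of a slot of epoch $r$ reaches every agent within that slot. All beliefs at time $t$ are therefore correct unless, for some $\theta$ and some $i\in\mathcal S(\theta^\star,\theta)$, the first $m2^r\ge t/4$ signals of $i$ are at least as likely under $\theta$ as under $\theta^\star$. Markov's inequality, applied to the square root of the likelihood ratio, bounds each such probability by $\rho^{t/4}$. A union bound gives the claim. ∎

## Appendix B: Proofs of Theorems 2 and 4

*Proof (Theorem 2).* Fix a typical signal path and any rooted schedule. Choose $L>2n$ with $h(L)=\theta^\star$, larger than every level at time $T_0$.

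Suppose some agent leaves level $L$, and consider the first step at which this happens. The agent does not reject $h(L)$, so it has recorded conflicts at $L!$ different steps while at level $L$. At each of these steps it had a neighbor with a different candidate, and hence with a level below $L$. Edges are undirected, so that neighbor recorded a conflict at the same step.

However, each agent records at most $\sum_{\lambda<L}\lambda!\le2(L-1)!$ conflicts below level $L$. This gives $L!\le2n(L-1)!$, contradicting $L>2n$.

So the levels are bounded, and there are only finitely many conflicts and rejections of candidates. The final candidates therefore agree across every edge of $\mathcal G_\infty$, and Lemma 1 applies. ∎

*Proof (Theorem 4).* Condition on a typical signal path, which leaves the law of the seeds unchanged. Call a step $t>T_0$ *active* if some agent rejects its candidate, or if some edge of $\mathcal G(t)$ joins agents with different candidates. Since the schedule is predictable, this is determined before the seeds of step $t$ are drawn. No candidate changes at an inactive step.

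At an active step, some agent with a false candidate $\theta$ either rejects it or has a neighbor with a candidate $\theta'\ne\theta$. As $W_{\theta'}\not\subseteq W_\theta$, this agent redraws with probability at least $1/k$. With further probability at least $m^{-n}$, all redraws at this step yield $\theta^\star$. In that case the number of agents holding $\theta^\star$ increases.

Once all agents hold $\theta^\star$, no step is active. So, given any history after $T_0$, there are at most $n$ further active steps with probability at least $(km^n)^{-n}$. Applying this after every $n+1$ active steps shows that their number is almost surely finite. Lemma 1 now applies whenever the schedule is rooted.

The estimate of $k$ follows from $2^k/(k+1)\le\binom{k}{\lfloor k/2\rfloor}\le2^k$. ∎

## Appendix C: Proof of Theorem 3

Both parts use cliques of $k+2$ agents. At each step, some symbol is sent by at least two members of such a clique. Call the smallest such symbol the clique's *color* at that step.

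Suppose two disjoint cliques have the same color, sent by $i,i'$ in one and by $j,j'$ in the other. To *splice* them at that step is to replace the edges $ii'$ and $jj'$ by $ij$ and $i'j'$. A splice changes no received multiset, and hence no history. It makes the union of the two cliques connected, because a clique on at least three vertices stays connected when one edge is removed. A reactive schedule can perform splices.

*Proof of (i).* Fix a local rule and a set $\Theta'$ of $2k$ hypotheses. For each $A\subseteq\Theta'$ of size one or two, choose binary likelihoods under which two distinct hypotheses are indistinguishable exactly when both lie in $A$. Let $C_A$ be an isolated clique of agents with these likelihoods. Run all these cliques independently, giving $C_A$ signals from the law common to the hypotheses in $A$.

On each path, for each pair $A$, there is a $\theta\in A$ such that the beliefs in $C_A$ do not all converge to the point mass at $\theta$. Say that $C_A$ *misses* $\theta$. There are $k(2k-1)$ pairs and $2k$ hypotheses. So some $\theta$ is missed by the cliques of at least $k$ pairs containing it.

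Together with $C_{\{\theta\}}$, these are at least $k+1$ cliques. At every step two of them share a color, so some two share a color infinitely often.

There are only finitely many choices involved. Hence there are a fixed $\theta$ and fixed distinct sets $A,A'$ containing it such that, with positive probability, $C_A$ misses $\theta$ and shares its color with $C_{A'}$ infinitely often.

The network $C_A\cup C_{A'}$ satisfies Assumption 1. Let $\theta^\star=\theta$, and splice the two cliques whenever their colors agree. The histories have the same joint law as in the isolated runs. With positive probability, the schedule is connected and some agent does not learn. ∎

*Proof of (ii).* Let two agents $v,v'$ distinguish every pair of hypotheses. Let all other agents have signals whose law does not depend on the state. Divide the latter into cliques $C_1,\dots,C_{k+1}$, pick an agent $p_r\in C_r$ for each $r$, and fix distinct hypotheses $\theta_1,\dots,\theta_{k+1}$. Suppose some rule succeeds.

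We construct, for $r=0,\dots,k+1$, a deterministic time $\tau_r$ and a reactive schedule $\mathbb G_r$ with the following two properties.

(a) Its edges are those of the cliques, at all times, and some edges $vp_j$ at times up to $\tau_r$.

(b) The following event $E_r$ has positive probability under every hypothesis: for all large $t$, the colors of $C_1,\dots,C_r$ are pairwise distinct, and $\mu_{p_j,t}(\theta_j)>1/2$ for all $j\le r$.

For $r=k+1$ this is a contradiction, since there are only $k$ colors.

Given (a), it suffices to check (b) under one hypothesis. Indeed, $E_r$ depends on the signals of $v$ and $v'$ only through time $\tau_r$. Every value of these finitely many signals has positive probability under every hypothesis. All other signals, and all seeds, are independent of them and have a law that does not depend on the state.

For $r=0$, take $\tau_0=0$ and the isolated cliques. For the inductive step, let $\theta^\star=\theta_r$. Call a step $t\ge \tau_{r-1}$, $t\geq1$, *bad* if $\mu_{p_r,t}(\theta_r)\le1/2$, or if $C_r$ has the color of some $C_j$ with $j<r$. Define a schedule $\mathbb H$ recursively by following $\mathbb G_{r-1}$ and adding the edge $vp_r$ at step $t+1$ whenever step $t$ is bad. The added edges do not affect $C_1,\dots,C_{r-1}$, so the event $E_{r-1}$ is unchanged.

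We claim that, almost surely on $E_{r-1}$, only finitely many steps are bad. Otherwise one of the following events has positive probability.

**Case 1:** $\mu_{p_r,t}(\theta_r)\le1/2$ infinitely often. In this case put $U=\{v\}\cup C_r$.

**Case 2:** For a fixed $j<r$, the event $E_{r-1}$ holds, and $C_r$ and $C_j$ share a color infinitely often. In this case put $U=\{v\}\cup C_r\cup C_j$.

Modify $\mathbb H$ after time $\tau_{r-1}$ by joining $v'$ to every other agent outside $U$. In Case 2, also splice $C_r$ and $C_j$ whenever their colors agree. Continue to determine the bad steps from the unmodified run. That run, through step $t$, is a function of the same signals and seeds through step $t$, so the modified schedule is reactive. The histories of the agents in $U$ are unchanged.

On the event in question, the edge $vp_r$ appears infinitely often, as do the splices in Case 2. So $\mathcal G_\infty$ has two components, $U\ni v$ and $\mathcal V\setminus U\ni v'$, and the schedule is rooted. Yet $p_r$ does not learn in Case 1, and $p_j$ does not learn in Case 2. This contradicts success and proves the claim.

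Consequently, there is a deterministic $\tau_r>\tau_{r-1}$ such that, with positive probability, $E_{r-1}$ holds and no step $t\ge \tau_r$ is bad. Let $\mathbb G_r$ follow $\mathbb H$ through time $\tau_r$ and keep the cliques isolated afterwards. On the event just described, the runs under $\mathbb G_r$ and $\mathbb H$ coincide, so $E_r$ holds. This completes the induction. ∎

**Remark 1.** The schedules in these proofs can be made connected (respectively, rooted) almost surely. Choose deterministic deadlines so far apart that, with positive probability, learning fails and the union graph between each two consecutive deadlines is connected (respectively, has every component meeting every source set). If that condition is ever violated, switch permanently to the complete graph.
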